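\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Truthful Obnoxious Facility Location under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the truthful location of any number of obnoxious facilities when the feasible placements form an arbitrary compact set. Agents have private positions in a metric space and public optional preferences. The utility of an agent is her total distance from the facilities that affect her, and the objective is the social welfare. We ask for the best approximation ratio that can be guaranteed over all constraints. For deterministic strategyproof mechanisms it is exactly $5$ in every space that contains a segment; on the line it drops to exactly $3$ when all agents are affected by all facilities. For mechanisms that are strategyproof in expectation, it is exactly $2$ in Euclidean spaces of dimension at least two and in trees other than paths, and exactly $3$ over all metric spaces. On the line it is exactly $2$ for universally strategyproof mechanisms. These randomized bounds are all attained by a lottery that ignores the reports.
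\end{abstract}

\section{Introduction}
An authority that must build landfills, incinerators or power stations would like to keep them far from the people they affect. If it has to ask these people where they live, it must also make sure that nobody gains by lying. Following Procaccia and Tennenholtz~\cite{PT13}, the cost of this requirement is measured by the approximation ratio of the best {\em strategyproof} mechanism. Cheng, Yu and Zhang~\cite{CYZ13} began this study for a single {\em obnoxious} facility.

When there are several facilities and utilities are additive, what ties the facilities together is the {\em constraint} on their joint placement. Constraints have so far been treated one at a time, mostly for two facilities on a line. Kanellopoulos and Voudouris~\cite{KV24} require the two facilities to take different elements of a multiset of candidate locations, and allow {\em optional preferences}, meaning that an agent may be affected by only some of the facilities. They obtain a tight deterministic ratio of $3$ and a randomized upper bound of $2$. Han, Liu and Fang~\cite{HLF25} impose a minimum distance instead, and obtain upper bounds of $8$ and $2$. Each mechanism is built around its constraint, so these results do not say what can be guaranteed in general.

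In this paper both the constraint and the number of facilities are arbitrary. For example, each plant may have its own list of permitted sites, two of them may have to be kept apart, and the total price of the chosen sites may have to meet a budget. We show that the optimal ratios remain small constants, and we determine most of them exactly.

\subsection{Our Contribution}
The model is defined in Section~\ref{sec:model} and the bounds are listed in Table~\ref{tab:overview}. The upper bounds hold for every compact constraint. The lower bounds are worst-case over constraints, so a particular constraint may admit a better ratio. We do not restrict running time.

\renewcommand{\arraystretch}{1.3}
\begin{table}[t]
\centering
\begin{tabular}{ll|ccc}
Preferences & Space & Deterministic & Universal & In expectation \\
\hline
Non-optional & Line & $3$ & $[3/2,5/3]$ & $[3/2,5/3]$ \\
General & Line & $5$ & $2$ & $[3/2,2]$ \\
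General & $\R^q$ ($q\ge2$), non-path trees & $5$ & $2$ & $2$ \\
General & All metric spaces & $5$ & $3$ & $3$ \\
\hline
\end{tabular}
\caption{Optimal ratios over all constraints and numbers of facilities. The last two columns refer to the two notions of strategyproofness for randomized mechanisms. Entries that are not intervals are exact. The lower bounds in the first row, and the bound $3/2$ in the second, are from~\cite{GLW22,KV24}.}
\label{tab:overview}
\end{table}

We begin with non-optional preferences in Section~\ref{sec:nonoptional}. On the line, we give a deterministic mechanism with ratio $3$. This is already the optimal ratio for one facility and two candidate locations, so more facilities and more complicated constraints cost nothing in the worst case. Randomization gives $5/3$.

Section~\ref{sec:general} treats general preferences. A weighted vote between two solutions has ratio $5$ in every metric space. A lottery that ignores the reports has ratio $3$ in every metric space, and ratio $2$ in spaces of negative type, which include the line, trees and Euclidean spaces. For the lower bounds, we show that a slight perturbation of suitable constraints on the line forces every deterministic strategyproof mechanism to use at most two solutions on the relevant profiles. This gives a lower bound of $5$ with only three facilities, and a lower bound of $2$ for universally strategyproof mechanisms.

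Mechanisms that are strategyproof only in expectation can respond to the intensity of preferences, and require a different argument. In Section~\ref{sec:expectation} we show that the same lottery is optimal among them in Euclidean spaces of dimension at least two, in trees other than paths, and over all metric spaces. In these settings, asking the agents for their positions does not improve the worst-case guarantee at all. The main tool is an inequality for measurable truthful rules on unrestricted cardinal utilities: almost everywhere, such a rule gives each outcome at most twice its probability under some rule that consults one random agent.

\subsection{Related Work}
The closest work is that of Kanellopoulos and Voudouris~\cite{KV24}, whose model is the special case of ours with two facilities and candidate locations on a line. Besides the bounds above, they prove a tight deterministic ratio of $\sqrt3$ and a randomized lower bound of $3/2$ for non-optional preferences. Gai, Liang and Wang~\cite{GLW22} had shown a deterministic lower bound of $3$ for one facility with candidate locations. Minimum distance constraints are studied in~\cite{XLLD21,HLF25}; our bound of $5$ applies to the model of~\cite{HLF25} and improves their bound of $8$. Li, Plaxton and Sinha~\cite{LPS23} allow many facilities, but measure the distance to the nearest relevant one.

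Voting between two distant locations, and tossing a coin between them, go back to~\cite{CYZ13}. Our deterministic mechanisms build on the first idea. Our lottery develops the second, which also underlies the {\sc Equiprobable-LR} mechanism of~\cite{KV24}. It is a distribution of maximum energy in the sense of Bj\"orck~\cite{B56}, and its analysis uses the standard duality between maximum variance and the smallest enclosing ball. Restrictions to two outcomes are known for single-dipped preferences on a common axis~\cite{BBM12,M14}. In our instances each agent arranges the solutions along her own axis. Our proof examines the places where three outcomes could meet, in the spirit of Isaksson, Kindler and Mossel~\cite{IKM12}.

Gibbard~\cite{G77} proved that truthful randomized rules on strict rankings are mixtures of rules that depend on one agent and rules that use two outcomes. For such ordinal rules, the inequality of Section~\ref{sec:expectation} follows at once. Cardinal rules were studied by Hylland~\cite{H80} under unanimity, and by Barber\`a, Bogomolnaia and van der Stel~\cite{BBS98}, who showed that sufficiently smooth ones are mixtures of rules that depend on one agent. We can assume neither property. Filos-Ratsikas and Miltersen~\cite{FM14} discuss the difficulty of proving lower bounds for general cardinal rules.

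\section{Model}\label{sec:model}
There are $n$ agents and $k$ facilities $F_1,\dots,F_k$ in a metric space $(X,d)$. Agent $i$ has a private {\em position} $x_i\in X$. It is publicly known whether she is affected by $F_j$ ($p_{i,j}=1$) or not ($p_{i,j}=0$). Preferences are {\em non-optional} if $p_{i,j}=1$ for all $i,j$. The {\em constraint} is a public, nonempty, compact set $\Y\subseteq X^k$, whose elements $\by=(y_1,\dots,y_k)$ are called {\em solutions}. The {\em utility} of agent $i$ and the {\em social welfare} are
\[
u_i(\by)=\sum_{j}p_{i,j}\,d(x_i,y_j)\qquad\text{and}\qquad \SW(\by)=\sum_i u_i(\by).
\]
We write $\bo$ for a solution of maximum social welfare.

A {\em mechanism} maps the public data and the reported positions to a solution, or to a lottery over solutions. A deterministic mechanism is {\em strategyproof} if no agent can raise her utility by a false report, whatever the others report. A randomized mechanism is {\em strategyproof in expectation} if the same holds for expected utility. It is {\em universally strategyproof} if it draws a deterministic strategyproof mechanism from a distribution that depends only on the public data; this is the stronger requirement. The {\em approximation ratio} is the least $\rho$ such that the output $\bw$ satisfies $\SW(\bo)\le\rho\,\E[\SW(\bw)]$ on all instances, for all $n$, $k$ and $\Y$. All mechanisms below break ties in a fixed way.

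The distance between two solutions is $D(\by,\by')=\sum_{i,j}p_{i,j}\,d(y_j,y'_j)$. It depends only on public data. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\SW(\by)-\SW(\by')\le D(\by,\by')\le \SW(\by)+\SW(\by').
\end{equation}

The space has {\em negative type} if there is a map $\phi$ into a Hilbert space with $d(x,x')=\|\phi(x)-\phi(x')\|^2$ for all $x,x'$. The line, trees, cycles, and $\R^q$ with the Euclidean or the Manhattan distance have negative type~\cite{DL97}. In such a space we let $\Phi(\by)$ be the vector with one block $\phi(y_j)$ for each pair $(i,j)$ with $p_{i,j}=1$, so that $D(\by,\by')=\|\Phi(\by)-\Phi(\by')\|^2$. A tree includes all points of its edges, and a {\em segment} is an isometric copy of a nondegenerate interval.

\section{Non-Optional Preferences}\label{sec:nonoptional}
Throughout this section, every agent is affected by every facility.

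\subsection{Deterministic Mechanisms}
Let $X=\R$. The utility of an agent at $x$ is $k\,g_\by(x)$, where $g_\by(x)=\frac1k\sum_j|x-y_j|$. Each $g_\by$ is convex and $1$-Lipschitz, and
\begin{equation}\label{eq:pair}
g_\by(x)+g_\by(x')\ge|x-x'|.
\end{equation}
The function $U(x)=\max_{\by\in\Y}g_\by(x)$ attains its minimum. If the minimum is $0$, there is only one solution. Otherwise we shift and rescale the line so that the minimum is $U(0)=1$. Then $g_\by(x)\le1+|x|$ for all $\by\in\Y$, and \eqref{eq:pair} gives $g_\by(x)\ge|x|-1$. Consequently,
\begin{equation}\label{eq:happy}
g_\by(x)\ge1\quad\Longrightarrow\quad 3g_\by(x)\ge 2+(|x|-1)=1+|x|.
\end{equation}

There is a solution $\ba$ with $g_\ba\ge1$ on $[0,\infty)$. Indeed, for $t>0$, a solution $\by$ attaining $U(t)$ has $g_\by(t)\ge1\ge g_\by(0)$, so $g_\by\ge1$ on $[t,\infty)$ by convexity. We let $\ba$ be an accumulation point of these solutions as $t\to0$. Symmetrically, there is a solution $\bb$ with $g_\bb\ge1$ on $(-\infty,0]$. Call a solution $\by$ {\em safe} if $3g_\by(x)\ge1+|x|$ for all $x\in\R$. The {\sc Center-Majority} mechanism holds a vote between $\ba$ and $\bb$ only if neither is safe; see Mechanism~\ref{mech:center}.

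\begin{algorithm}[h]
\caption{\sc Center-Majority}\label{mech:center}
Normalize the line and choose $\ba,\bb$ as above, using only $\Y$\;
\lIf{$\ba$ or $\bb$ is safe}{return the first of them that is safe}
\lElseIf{at least $n/2$ agents report a position in $[0,\infty)$}{return $\ba$}
\lElse{return $\bb$}
\end{algorithm}

\begin{theorem}
For non-optional preferences on the line, {\sc Center-Majority} is strategyproof.
\end{theorem}

\begin{proof}
If $\ba$ or $\bb$ is safe, the reports are not used. Suppose that neither is, and take $s$ with $3g_\ba(s)<1+|s|$. By \eqref{eq:happy}, $g_\ba(s)<1$, and so $s<0$. Since $g_\ba(0)=1$, we have $3(1-|s|)\le3g_\ba(s)<1+|s|$. Thus $|s|>1/2$, which implies $g_\ba(s)<|s|$. We now compare $g_\ba(x)$ with $\max\{1,|x|\}$.
\begin{itemize}
\item If $x\ge0$, then $g_\ba(x)\ge1$, and \eqref{eq:pair} gives $g_\ba(x)\ge x+|s|-g_\ba(s)>|x|$.
\item If $s\le x\le0$, then $g_\ba(x)\le1$ by convexity.
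\item If $x<s$, then $g_\ba(x)\le g_\ba(s)+|x|-|s|<|x|$.
\end{itemize}
So $g_\ba(x)$ is at least $\max\{1,|x|\}$ for $x\ge0$, and at most this value for $x\le0$. By symmetry, the reverse holds for $g_\bb$. Hence agents in $[0,\infty)$ weakly prefer $\ba$, and all others weakly prefer $\bb$. A false report can only take a vote away from the solution that the agent weakly prefers.
\end{proof}

\begin{theorem}
For non-optional preferences on the line, {\sc Center-Majority} has approximation ratio $3$, which is optimal among deterministic strategyproof mechanisms.
\end{theorem}

\begin{proof}
Since $g_\bo(x)\le1+|x|$, it suffices to show that the output $\bw$ satisfies $3\sum_ig_\bw(x_i)\ge\sum_i(1+|x_i|)$. This is immediate if $\bw$ is safe. Otherwise suppose that $\bw=\ba$; the case $\bw=\bb$ is symmetric. Match each agent at a position $x'<0$ with a different agent at a position $x\ge0$. By \eqref{eq:pair},
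\[
3\big(g_\ba(x)+g_\ba(x')\big)\ge2g_\ba(x)+\big(g_\ba(x)+g_\ba(x')\big)\ge2+|x|+|x'|.
\]
Unmatched agents lie in $[0,\infty)$ and are covered by \eqref{eq:happy}. The lower bound of $3$ is known for one facility with candidate locations~\cite{GLW22}.
\end{proof}

\subsection{Randomized Mechanisms}
The {\sc Max-Spread} lottery is a probability distribution $\mu$ on $\Y$ that maximizes $\E[D(\bw,\bw')]$ for independent $\bw,\bw'\sim\mu$. It exists by compactness and does not depend on the reports. We state its basic property for general preferences, since we use it again in Section~\ref{sec:general}.

\begin{lemma}\label{lem:spread}
If $\bw,\bw'$ are drawn independently from {\sc Max-Spread}, then $\E[D(\by,\bw)]\le\E[D(\bw,\bw')]$ for every $\by\in\Y$. If $X$ has negative type, then also, for every vector $\psi$,
\[
\|\psi-\Phi(\by)\|^2\le2\,\E\|\psi-\Phi(\bw)\|^2.
\]
\end{lemma}

\begin{proof}
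Mix $\mu$ with the point mass at $\by$, giving the latter weight $t$. The derivative of the objective at $t=0$ is $2\E[D(\by,\bw)]-2\E[D(\bw,\bw')]$, and it cannot be positive.

For the second claim, let $c=\E[\Phi(\bw)]$ and $R^2=\E\|\Phi(\bw)-c\|^2$. The first claim reads $\|\Phi(\by)-c\|^2+R^2\le2R^2$. Therefore
\[
\|\psi-\Phi(\by)\|^2\le(\|\psi-c\|+R)^2\le2(\|\psi-c\|^2+R^2)=2\,\E\|\psi-\Phi(\bw)\|^2. \qedhere
\]
\end{proof}

The {\sc Spread-or-Dictator} mechanism runs {\sc Max-Spread} with probability $4/5$. Otherwise, it returns a favorite solution of a uniformly random agent. It is universally strategyproof.

\begin{theorem}
For non-optional preferences in a space of negative type, {\sc Spread-or-Dictator} has approximation ratio at most $5/3$.
\end{theorem}

\begin{proof}
Let $\Gamma=\frac kn\sum_i\sum_{i'}d(x_i,x_{i'})$, and let $\psi$ be the vector all of whose blocks equal $\frac1n\sum_i\phi(x_i)$. Expanding squares gives $\SW(\by)=\Gamma/2+\|\psi-\Phi(\by)\|^2$ for every $\by$. By Lemma~\ref{lem:spread}, the expected welfare of {\sc Max-Spread} is at least $\SW(\bo)/2+\Gamma/4$.

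If $\by$ is a favorite solution of agent $i$, then $u_{i'}(\by)\ge u_i(\by)-k\,d(x_i,x_{i'})\ge u_i(\bo)-k\,d(x_i,x_{i'})$. Summing over $i'$ and averaging over $i$, a random dictator yields expected welfare at least $\SW(\bo)-\Gamma$. The mixture thus yields at least $\frac35\SW(\bo)$.
\end{proof}

\section{General Optional Preferences}\label{sec:general}
We now allow arbitrary preferences. The upper bounds of this section are short; the main task is to show that they cannot be improved.

\subsection{Deterministic Mechanisms}
The {\sc Diameter-Majority} mechanism holds a vote between two solutions that are as far apart as possible. The weight of an agent is the total distance by which her facilities move between these solutions; see Mechanism~\ref{mech:diameter}.

\begin{algorithm}[h]
\caption{\sc Diameter-Majority}\label{mech:diameter}
Choose $\ba,\bb\in\Y$ that maximize $D(\ba,\bb)$\;
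Give each agent $i$ the weight $\omega_i=\sum_jp_{i,j}\,d(a_j,b_j)$\;
\lIf{the agents with $u_i(\ba)\ge u_i(\bb)$ have at least half of the total weight}{return $\ba$}
\lElse{return $\bb$}
\end{algorithm}

\begin{theorem}
In every metric space, {\sc Diameter-Majority} is strategyproof and has approximation ratio at most $5$.
\end{theorem}

\begin{proof}
The two solutions and the weights do not depend on the reports, so a false report can only take weight away from a solution that the agent weakly prefers.

The total weight is $D(\ba,\bb)$, and $u_i(\ba)+u_i(\bb)\ge\omega_i$ by the triangle inequality. So an agent who votes for the winner $\bw$ has utility at least $\omega_i/2$, and $\SW(\bw)\ge D(\ba,\bb)/4$. By \eqref{eq:triangle},
\[
\SW(\bo)\le\SW(\bw)+D(\bo,\bw)\le\SW(\bw)+D(\ba,\bb)\le5\,\SW(\bw). \qedhere
\]
\end{proof}

For some constraints, the restriction to two solutions cannot be avoided. Fix $\varepsilon\in(0,1)$, let $X=\R$ and $k=n$, and let agent $i$ be affected only by $F_i$. The {\em midpoints} of agent $i$ are the numbers $(y_i+y'_i)/2$ for $\by,\by'\in\Y$, where $\by=\by'$ is allowed. A finite constraint is {\em generic} if all coordinates satisfy $1<|y_i|\le1+\varepsilon$ and, for each agent, different unordered pairs have different midpoints. Any nonempty subset of $\{-1,1\}^n$ can be made generic by moving its coordinates slightly outwards.

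A profile $\bx\in[-1,1]^n$ is {\em regular} if no agent is at one of her midpoints. Every midpoint in $[-1,1]$ has absolute value less than $\varepsilon/2$.

\begin{lemma}\label{lem:two}
For a generic constraint, every deterministic strategyproof mechanism returns at most two different solutions on regular profiles.
\end{lemma}

\begin{proof}
The midpoints of an agent cut $[-1,1]$ into intervals, on each of which she has a fixed strict ranking of $\Y$. By strategyproofness, moving her within an interval does not change the output. So the mechanism assigns a solution, which we call a {\em label}, to each vertex of a grid graph. A vertex specifies an interval for every agent, and an edge moves one agent across one midpoint. An {\em $\{\ba,\bb\}$-edge} is an edge whose endpoints have the labels $\ba\ne\bb$. Along such an edge the moving agent must reverse her preference between $\ba$ and $\bb$, so she crosses the midpoint of this pair. We establish two properties.

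\medskip\noindent
{\bf Every closed walk traverses $\{\ba,\bb\}$-edges an even number of times.}
Suppose that a unit square of the grid has at least three labels. Then the label changes along at least three of its edges, and hence along two opposite edges. These move the same agent across the same midpoint, so by genericity they carry the same pair of labels. As they cover all four corners, this is a contradiction. Thus every unit square has at most two labels, and therefore an even number of $\{\ba,\bb\}$-edges. Modulo $2$, every closed walk in a grid is a sum of unit squares.

\medskip\noindent
{\bf The vertices labeled $\bb$ induce a connected subgraph, and so do the remaining vertices.}
Suppose that agent $i$ moves along an edge away from $b_i$, starting at a vertex labeled $\bb$. Her distance to $b_i$ grows at least as much as her distance to any other point. So she cannot reverse a preference in favor of $\bb$, and the label stays $\bb$. Repeating such moves connects every vertex labeled $\bb$ to the corner where each agent $i$ is farthest from $b_i$. Moves in the opposite direction cannot turn another label into $\bb$, and they connect every remaining vertex to the opposite corner.

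\medskip
Now suppose that at least three labels occur. Since the grid is connected, there are distinct $\ba,\bb,\bc$ with both an $\{\ba,\bb\}$-edge and a $\{\bb,\bc\}$-edge. Cross the first edge towards $\bb$, walk through vertices labeled $\bb$, cross the second edge, and return to the start while avoiding $\bb$. This closed walk traverses exactly one $\{\ba,\bb\}$-edge, a contradiction.
\end{proof}

\begin{theorem}\label{thm:five}
In every metric space that contains a segment, every deterministic strategyproof mechanism has approximation ratio at least $5$, even with three agents, three facilities and three solutions.
\end{theorem}

\begin{proof}
After rescaling, we work in the segment $[-2,2]$. Let $\Y=\{\ba,\bb,\bc\}$ be a generic perturbation of $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$, in this order. By Lemma~\ref{lem:two} and symmetry, we may assume that $\bc$ is never returned on a regular profile, and that $\ba$ is returned on $(1,1,-1)$.

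Move agent $2$ from $1$ to $\varepsilon$. She crosses no midpoint, so the output is still $\ba$. Now $\SW(\ba)\le\varepsilon+(1+2\varepsilon)+\varepsilon$, whereas $\SW(\bc)\ge2+1+2$. The bound follows as $\varepsilon\to0$.
\end{proof}

\subsection{Randomized Mechanisms}
{\sc Max-Spread} ignores the reports and is therefore universally strategyproof.

\begin{theorem}\label{thm:spread}
The approximation ratio of {\sc Max-Spread} is at most $3$ in every metric space, and at most $2$ in every space of negative type.
\end{theorem}

\begin{proof}
By \eqref{eq:triangle} and Lemma~\ref{lem:spread},
\[
\SW(\bo)\le\E[\SW(\bw)]+\E[D(\bo,\bw)]\le\E[\SW(\bw)]+\E[D(\bw,\bw')]\le3\,\E[\SW(\bw)].
\]
For negative type, let $\psi$ have the block $\phi(x_i)$ for each pair $(i,j)$ with $p_{i,j}=1$. Then $\SW(\by)=\|\psi-\Phi(\by)\|^2$ for all $\by$, and the second part of Lemma~\ref{lem:spread} gives the bound.
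\end{proof}

\begin{theorem}\label{thm:universal}
In every metric space that contains a segment, every universally strategyproof mechanism has approximation ratio at least $2$.
\end{theorem}

\begin{proof}
Let $\Y$ be a generic perturbation of $\{-1,1\}^n$, and draw $\bx$ uniformly from $\{-1,1\}^n$. The optimal welfare is always at least $2n$. A solution with sign vector $s$ has welfare at most $(1+\varepsilon)n-\langle\bx,s\rangle$, and the positive part of $-\langle\bx,s\rangle$ has expectation at most $\sqrt n/2$. By Lemma~\ref{lem:two}, every deterministic strategyproof mechanism therefore has expected welfare at most $(1+\varepsilon)n+\sqrt n$. The same holds for any distribution over such mechanisms. Let $\varepsilon\to0$ and $n\to\infty$.
\end{proof}

Both lower bounds can be realized by combining two familiar kinds of constraints.

\begin{theorem}
On the line, the lower bounds of $5$ and $2$ in Theorems~\ref{thm:five} and~\ref{thm:universal} hold even if the constraint only gives each facility its own finite list of locations and imposes a common minimum distance between facilities. Here additional facilities that affect no agent are allowed.
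\end{theorem}

\begin{proof}
Let $\Y=\{\by^1,\dots,\by^m\}$ be the constraint in either proof, perturbed so that all points $y_j^t$ are distinct. Choose distinct new points $z_j^t$ for $j<k$ and $t\le m$. Let the minimum distance $\delta>0$ be so small that all these points are at least $2\delta$ apart. Give $F_j$ the list $\{y_j^1,\dots,y_j^m\}$. For each $j<k$, add $m-1$ facilities with the list $\{z_j^1,\dots,z_j^m\}$; they leave exactly one of these points free. For each $j<k$ and each $t$, add two {\em connectors} with the lists
\[
\{y_j^t+\delta/2,\ z_j^t-\delta/2\}\qquad\text{and}\qquad\{z_j^t+\delta/2,\ y_{j+1}^t-\delta/2\}.
\]
If $F_j$ is at $y_j^t$, or $F_{j+1}$ is at $y_{j+1}^t$, then a connector is forced next to $z_j^t$, which must be the free point. So $F_1,\dots,F_k$ all use the same index $t$. Conversely, every $t$ is feasible: put the connectors with index $t$ next to their $z$-points, and all others next to their $y$-points. The feasible placements of $F_1,\dots,F_k$ are thus exactly $\Y$. Forgetting the added facilities turns a mechanism for the new constraint into one for $\Y$ with the same utilities.
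\end{proof}

\section{Strategyproofness in Expectation}\label{sec:expectation}
We finally show that both bounds of Theorem~\ref{thm:spread} are tight for mechanisms that are strategyproof in expectation. We first limit how much a truthful rule can depend on many agents at once, and then construct the instances.

\subsection{Comparison with One-Agent Rules}
Consider $m$ abstract outcomes, and let $\Delta\subset\R^m$ be the set of lotteries over them. Each agent reports a utility vector $v_i\in\R^m$, and a {\em rule} $f$ maps $v=(v_1,\dots,v_n)$ to $\Delta$. It is {\em truthful} if
\begin{equation}\label{eq:truthful}
\langle v_i,f(v)\rangle\ge\langle v_i,f(v'_i,v_{-i})\rangle
\end{equation}
for all $i$ and all $v,v'_i$ in its domain. A bounded measurable map $(\R^m)^n\to\R^m$ is {\em a.e.\ truthful} if, for each $i$, it satisfies \eqref{eq:truthful} for almost every $(v,v'_i)$. A {\em one-agent rule} has the form $r(v)=\sum_i\lambda_ir_i(v_i)$, where $\lambda$ is a probability vector and each $r_i$ takes values in $\Delta$; it need not be truthful. Inequalities between vectors are coordinatewise, and $e_i$ denotes a standard basis vector.

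\begin{lemma}\label{lem:domination}
For every a.e.\ truthful rule $f:(\R^m)^n\to\Delta$, there is a measurable one-agent rule $r$ such that $f\le2r$ almost everywhere.
\end{lemma}

\begin{proof}
We construct a second rule $\tilde f$ such that $f(v)+\tilde f(-v)$ is a sum of functions of single agents. For example, if $f$ picks the first of two outcomes when both of two agents prefer it, then $\tilde f$ picks it when at least one does. The difficulty is to show that $\tilde f$ is nonnegative. Throughout, $\xi_0,\xi_1,\dots,\xi_n$ are independent standard Gaussian vectors in $\R^m$, and $\xi=(\xi_1,\dots,\xi_n)$.

\medskip\noindent
{\bf Step 1: Two consequences of truthfulness.}
For almost every $v_{-i}$, the value $f(v_i,v_{-i})$ maximizes $\langle v_i,\cdot\rangle$ over the essential range of $f(\cdot,v_{-i})$ for almost every $v_i$. So $f(\cdot,v_{-i})$ is almost everywhere the gradient of the support function of that range. In particular, scaling $v_i$ by any $t>0$ leaves $f$ unchanged almost everywhere.

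Let $P(z)=\E[f(z+\xi)]$, which is an entire function because $f$ is bounded. For a vector $\alpha$ of $n$ nonnegative integers with sum $|\alpha|$, let $T_\alpha=\nabla_1^{\alpha_1}\cdots\nabla_n^{\alpha_n}P(0)$, where $\nabla_i$ differentiates in $z_i$. Counting the output coordinate of $P$, this is a tensor with $|\alpha|+1$ indices. As $f$ is a gradient in each argument, the Jacobian of $P$ in each $z_i$ is symmetric. Hence any index of $T_\alpha$ can be exchanged with the output index, and $T_\alpha$ is fully symmetric. We write $\tr$ for the contraction of two indices of a symmetric tensor.

Differentiating the identity $\E[f(t(z_i+\xi_i),z_{-i}+\xi_{-i})]=P(z)$ at $t=1$ gives $\langle z_i,\nabla_i\rangle P+\langle\nabla_i,\nabla_i\rangle P=0$. Taking derivatives at $0$, we obtain
\begin{equation}\label{eq:trace}
\tr T_{\alpha+2e_i}=-\alpha_iT_\alpha.
\end{equation}
If $\alpha_i\ge2$ and $j\ne i$, we can evaluate $\tr T_{\alpha+2e_j}$ by applying \eqref{eq:trace} to either agent. This yields
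\begin{equation}\label{eq:shift}
\alpha_jT_\alpha=(\alpha_i-2)\,T_{\alpha-2e_i+2e_j}.
\end{equation}

\medskip\noindent
{\bf Step 2: Interactions between agents are odd.}
Write the Hoeffding decomposition $f=\sum_{S\subseteq[n]}f_S$, where
\[
f_S(v)=\sum_{Q\subseteq S}(-1)^{|S\setminus Q|}\,\E[f(v_Q,\xi_{-Q})].
\]
Each $f_S$ is bounded and depends only on the agents in $S$. Fix $S$ with $|S|\ge2$, and consider only vectors $\alpha$ that vanish outside $S$. The derivative tensor $T^S_\alpha$ of $\E[f_S(z+\xi)]$ at $0$ equals $T_\alpha$ if $\alpha_i>0$ for all $i\in S$, and is zero otherwise.

Let $\kappa_\ell$ be the $\ell$-th derivative at $0$ of $t\mapsto\E[\sgn(t+\zeta)]$, for a standard real Gaussian $\zeta$. Then $\kappa_0=0$, $\kappa_1\ne0$ and $\kappa_{\ell+2}=-\ell\kappa_\ell$. Put $\kappa_\alpha=\prod_{i\in S}\kappa_{\alpha_i}$. We claim that there are symmetric tensors $A_0,A_1,\dots$, depending on $S$, such that
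\begin{equation}\label{eq:factor}
T^S_\alpha=\kappa_\alpha A_{|\alpha|}\qquad\text{and}\qquad\tr A_{\ell+2}=A_\ell.
\end{equation}
Suppose that $\alpha_i$ is even for some $i\in S$, so that $\kappa_\alpha=0$. Then $T^S_\alpha=0$ as well: either some entry of $\alpha$ on $S$ is zero, or we apply \eqref{eq:shift} repeatedly with some $j\in S\setminus\{i\}$ until its right-hand side vanishes. If all entries on $S$ are odd, \eqref{eq:shift} says that $T_\alpha/\kappa_\alpha$ is unchanged when $2$ is moved from one entry to another. So it depends only on $|\alpha|$. This defines $A_\ell$ for $\ell=|S|,|S|+2,\dots$, and \eqref{eq:trace} gives the trace relation. For smaller $\ell$ of the same parity, define $A_\ell$ by taking traces. For the other parity, let $A_\ell=0$. This proves \eqref{eq:factor}.

In particular, $\E[f_S(z+\xi)]$ is odd in $z_i$ for each $i\in S$. Gaussian smoothing is injective on bounded functions, so $f_S$ is almost everywhere odd in each of these arguments.

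\medskip\noindent
{\bf Step 3: Interactions of even order become constant when the agents nearly agree.}
For $0\le\tau<1$ and a bounded map $F$, define
\[
M_\tau F(w)=\E\big[F(\sqrt\tau\,w+\sqrt{1-\tau}\,\xi_1,\ \dots,\ \sqrt\tau\,w+\sqrt{1-\tau}\,\xi_n)\big].
\]
We show that, for even $|S|\ge2$, the function $M_\tau f_S$ converges to the constant vector $c_S=A_0$ as $\tau\to1$, weakly in $L^2$ of the Gaussian measure.

Let $\xi^\tau_i=\sqrt\tau\,\xi_0+\sqrt{1-\tau}\,\xi_i$, and let $T^S_\alpha(\tau)$ be the derivative tensors of $\E[f_S(z+\xi^\tau)]$ at $z=0$. Define $\kappa_\alpha(\tau)$ in the same way for the function $\chi(v)=\prod_{i\in S}\sgn(v_i)$ of real arguments. Both smoothed functions are integrals of bounded functions against a nondegenerate Gaussian density whose covariance is affine in $\tau$. So they are analytic in $\tau$ on an open interval containing $[0,1)$, and satisfy the heat equation $\partial_\tau=\sum\langle\nabla_i,\nabla_j\rangle$, with the sum over $i<j$ in $S$. By \eqref{eq:factor}, for every $p\ge0$,
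\[
\partial_\tau^p\,T^S_\alpha(0)=\sum_\beta\tr^pT^S_{\alpha+\beta}=\sum_\beta\kappa_{\alpha+\beta}\,A_{|\alpha|}=\partial_\tau^p\,\kappa_\alpha(0)\,A_{|\alpha|},
\]
where $\beta$ ranges, with multiplicity, over the sums of $p$ such vectors $e_i+e_j$. By analyticity, $T^S_\alpha(\tau)=\kappa_\alpha(\tau)A_{|\alpha|}$ for all $\tau\in[0,1)$.

The Hermite coefficients of degree $\ell$ of $M_\tau f_S$ are the $\ell$-th derivatives at $w=0$ of $\E[M_\tau f_S(w+\xi_0)]$. This function is $\E[f_S(z+\xi^\tau)]$ with $z_i=\sqrt\tau\,w$ for all $i$. So these coefficients form the tensor $\theta_\ell(\tau)A_\ell$, where $\theta_\ell(\tau)$ is the corresponding coefficient of $M_\tau\chi$. Since $|S|$ is even, $M_\tau\chi(w)\to1$ boundedly for $w\ne0$. Thus $\theta_0(\tau)\to1$, and $\theta_\ell(\tau)\to0$ for $\ell\ge1$. The functions $M_\tau f_S$ are uniformly bounded and polynomials are dense, so weak convergence follows.

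\medskip\noindent
{\bf Step 4: Agents who nearly agree obtain their best point of the range.}
Let $F$ be any a.e.\ truthful map, and let $h_F$ be the support function of its essential range. We show that $\langle w,M_\tau F(w)\rangle\to h_F(w)$ uniformly in $w$ as $\tau\to1$.

Let $v_i=\sqrt\tau\,w+\sqrt{1-\tau}\,\xi_i$, and let $v'$ be an independent random profile with any density. Replace $v'_i$ by $v_i$ for one agent at a time. Almost surely, step $i$ does not decrease $\langle v_i,F\rangle$. So it decreases $\langle w,F\rangle$ by at most $2\sqrt{(1-\tau)/\tau}\,\|\xi_i\|\sup\|F\|$. Summing and taking expectations,
\[
\E\langle w,F(v')\rangle-C\sqrt{(1-\tau)/\tau}\le\langle w,M_\tau F(w)\rangle\le h_F(w),
\]
where $C$ depends only on $n$, $m$ and $\sup\|F\|$. The supremum of $\E\langle w,F(v')\rangle$ over all densities is $h_F(w)$, which proves the claim.

\medskip\noindent
{\bf Step 5: The second rule.}
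Define
\[
\tilde f=f-2\sum_{|S|\ge2\text{ even}}(f_S-c_S).
\]
By Step 2, $\tilde f(v)-f(v_i,-v_{-i})$ is almost everywhere a function of $v_{-i}$ alone. Hence $\tilde f$ is a.e.\ truthful. By Step 3, $M_\tau f-M_\tau\tilde f\to0$ weakly, so Step 4 gives $h_{\tilde f}=h_f$. The two essential ranges thus have the same convex hull, and $\tilde f\in\Delta$ almost everywhere.

By Step 2 again, all terms $f_S$ with $|S|\ge2$ cancel in $f(v)+\tilde f(-v)$. So there are bounded measurable maps $\varphi_i$ such that, almost everywhere,
\[
0\le f(v)\le f(v)+\tilde f(-v)=\sum_i\varphi_i(v_i).
\]
In each coordinate, the essential infima of the $\varphi_i$ have a nonnegative sum. By moving constants between them, we may assume that all $\varphi_i\ge0$. The coordinates of $\sum_i\varphi_i(v_i)$ add up to $2$, so those of each $\varphi_i$ add up to a constant $2\lambda_i$ almost everywhere, with $\sum_i\lambda_i=1$. Take $r_i=\varphi_i/(2\lambda_i)$, and any $r_i$ if $\lambda_i=0$.
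\end{proof}

Each of our instances will realize only finitely many utility vectors, and we do not want to assume that mechanisms are measurable. The next lemma handles both points. Its small grid of perturbations prevents a rule from exploiting ties.

\begin{lemma}\label{lem:finite}
Let $B_1,\dots,B_n\subset\R^m$ be finite, let $\delta>0$, let $N$ be a positive integer, and put $G=\{0,\delta/N,\dots,(N-1)\delta/N\}^m$. Suppose that for every finite nonempty $V\subset\R^m$ we are given a truthful rule $f^V$ on $\prod_i\big(V\cup(B_i+G)\big)$. Then there are a set $V$ and a one-agent rule $r$ such that, for $\gamma$ uniform in $G^n$ and every $b\in\prod_iB_i$,
\[
\E[f^V(b+\gamma)]\le2r(b)+7n/\sqrt N\qquad\text{in every coordinate.}
\]
\end{lemma}

\begin{proof}
Choose measurable rounding maps $\pi_K:\R^m\to V_K$, with $V_K$ finite, that converge to the identity uniformly on bounded sets. Put $f_K(v)=f^{V_K}(\pi_Kv_1,\dots,\pi_Kv_n)$. Along a subsequence, $f_K$ converges weak-$*$ in $L^\infty$ to a rule $f$. Integrating \eqref{eq:truthful} for the rounded reports against bounded nonnegative functions of compact support, and passing to the limit, shows that $f$ is a.e.\ truthful. Let $\gamma'$ be uniform in $([0,\delta]^m)^n$. By Lemma~\ref{lem:domination},
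\[
\E[f_K(b+\gamma')]\to\E[f(b+\gamma')]\le2r(b),
\]
where $r$ is the one-agent rule of that lemma averaged over $\gamma'$. It remains to show that, for large $K$, each coordinate of $\E[f^{V_K}(b+\gamma)]$ is within $6n/\sqrt N$ of that of $\E[f_K(b+\gamma')]$.

We change the distribution of one agent $i$ at a time. Fix the other reports, and let $q(v)$ be the lottery when $i$ reports $v$. The function $h(w)=\max_v\langle w,q(v)\rangle$ is convex on $\R^m$ and $1$-Lipschitz in the maximum norm. By truthfulness, $q(v)$ is a subgradient of $h$ at $v$. Let $w=b_i+\gamma'_i$. For large $K$, each of the two random reports $v$ that we compare can be coupled with $w$ so that $\|v-w\|_\infty\le\delta/N$. With $t=\delta/\sqrt N$, for every outcome $a$ we have, almost surely,
\[
q_a(v)\le\frac{h(v+te_a)-h(v)}t\le\frac{h(w+te_a)-h(w)}t+\frac2{\sqrt N}\le\partial_ah(w+te_a)+\frac2{\sqrt N}.
\]
The laws of $w$ and $w+te_a$ have total variation distance $1/\sqrt N$, and $0\le\partial_ah\le1$. So $\E[q_a(v)]\le\E[\partial_ah(w)]+3/\sqrt N$. Using $-t$ gives $\E[q_a(v)]\ge\E[\partial_ah(w)]-3/\sqrt N$. Each agent therefore contributes a difference of at most $6/\sqrt N$.
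\end{proof}

\subsection{Lower Bounds}
For $v\in\R^m$, we write $\hat v$ for a vector in $[0,1]^m$ obtained from $v$ by positive scaling and adding a constant. It represents the same preferences over lotteries. In the first construction, agents on a short third leg of the space are indifferent about the facility that matters for the welfare. This lets us give them arbitrary preferences using facilities of negligible weight.

\begin{theorem}\label{thm:expectation}
In every Euclidean space of dimension at least two, and in every tree with a vertex of degree at least three, every mechanism that is strategyproof in expectation has approximation ratio at least $2$.
\end{theorem}

\begin{proof}
After rescaling, the space contains a horizontal segment $[-2,2]$ and a vertical leg attached at $0$. In the Euclidean case the leg is perpendicular to the segment. Solutions are indexed by $a\in\{-1,1\}^n$, so $m=2^n$. Let $s_i\in\R^m$ have the entry $a_i$ at $a$, and let $B_i=\{s_i,-s_i\}$. Fix a rational $\varepsilon\in(0,1/2)$, and choose $N$ with $7nm/\sqrt N\le\varepsilon$. Put $\eta=\varepsilon/N^m$ and $\delta=\eta^2$, and let $G$ be as in Lemma~\ref{lem:finite}.

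We give the facilities rational weights. These are implemented by proportional numbers of copies, which every solution places at the same point. A {\em probe} at a point $x$, with weight $\omega$ and radius vector $R\in\R_{\ge0}^m$, consists of two facilities of weight $\omega/2$. Solution $a$ places them at distance $R_a$ on either side of $x$, along the segment or leg containing $x$. The probe contributes $\omega R_a$ to the utility of an affected agent at $x$. For one at a point $x'$ with $d(x,x')\ge\max_aR_a$, it contributes the constant $\omega\,d(x,x')$, provided that the space is a tree or $x'$ lies on the line of the probe.

Given a finite set $V$ and a small $\theta>0$, we introduce the following facilities for each agent $i$. They affect only her.
\begin{itemize}
\item A main facility of weight $1$, which solution $a$ places at the horizontal point $a_i$.
\item For each $\sigma\in\{-1,1\}$ and each $\ell=1,\dots,N^m$, a probe with weight $\eta$ and radius vector $\gamma/\eta$, where $\gamma$ is the $\ell$-th element of $G$. It is at the horizontal point $-\sigma(1+\ell\eta)$, which we call the position of the vector $\sigma s_i+\gamma$.
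\item For the $\ell$-th element $v$ of $V\setminus(B_i+G)$, a probe with weight $\varepsilon/|V|$ and radius vector $\theta\hat v$. It is at height $\ell\theta$ on the vertical leg, which we call the position of $v$.
\end{itemize}
No radius exceeds the spacing between consecutive probes. At the position of $\sigma s_i+\gamma$, the main facility contributes $1+\ell\eta+\sigma a_i$. So, up to an additive constant, the utility vector of agent $i$ there is $\sigma s_i+\gamma+O(\theta)$ as $\theta\to0$. At the position of $v$ on the vertical leg, the main facility contributes a constant. The horizontal probes contribute a constant in a tree. In the Euclidean case they contribute a constant plus $O(\theta^2)$, because their facilities are at distance at least $1$ from $0$. So, up to an additive constant and a positive factor, her utility vector there is $\hat v+O(\theta)$.

Now take a mechanism that is strategyproof in expectation and has ratio $\rho$. Along some sequence $\theta\to0$, its lotteries on the finitely many profiles of these positions converge. The limit is a truthful rule $f^V$ on $\prod_i\big(V\cup(B_i+G)\big)$.

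Consider the positions of the vectors $\sigma_is_i+\gamma_i$, where now $\sigma\in\{-1,1\}^n$ and $\gamma\in G^n$. The probes of an agent have total weight at most $3\varepsilon$ and lie within distance $4$ of her. Hence
\[
n+\langle\sigma,a\rangle\le\SW(a)\le(1+13\varepsilon)n+\langle\sigma,a\rangle.
\]
The optimal welfare is at least $2n$. Passing to the limit, every $f^V$ satisfies $2n\le\rho\big((1+13\varepsilon)n+\E\langle\sigma,a\rangle\big)$ on each such profile, where $a$ is drawn from $f^V$.

Draw $\sigma$ and $\gamma$ uniformly, and take $V$ and $r$ from Lemma~\ref{lem:finite}. When $r$ consults agent $i$, its outcome is independent of $\sigma_{-i}$. So under $r$ the positive part of $\langle\sigma,a\rangle$ has expectation at most $1+\sqrt n/2$. By the lemma and the choice of $N$, under $f^V$ we have $\E\langle\sigma,a\rangle\le2+\sqrt n+\varepsilon n$. Therefore
\[
\rho\ge\frac{2n}{(1+14\varepsilon)n+\sqrt n+2},
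\]
which tends to $2$ as $\varepsilon\to0$ and $n\to\infty$.
\end{proof}

\begin{theorem}
Over all finite metric spaces, every mechanism that is strategyproof in expectation has approximation ratio at least $3$, even for one facility that affects all agents.
\end{theorem}

\begin{proof}
The feasible locations are the words $a\in[n]^n$, at distance $2$ from each other, so $m=n^n$. Let $B_i$ consist of the indicator vectors of the $n$ sets $\{a:a_i=t\}$, $t\in[n]$. Fix $\delta=\varepsilon\in(0,1)$, and choose $N$ with $7nm/\sqrt N\le\varepsilon$.

Given $V$, add a point for every vector $v$ in $V\cup\bigcup_i(B_i+G)$. It is at distance $1+2\hat v_a$ from each location $a$, and at distance $2$ from the other added points. For $v\in\bigcup_i(B_i+G)$ we take $\hat v=v/(1+\varepsilon)$. Every triangle has one side of length $2$ and two sides with lengths in $[1,3]$, so this is a metric. The mechanism induces a truthful rule $f^V$.

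Draw $\sigma\in[n]^n$ and $\gamma\in G^n$ uniformly. Place agent $i$ at the point of $b_i+\gamma_i$, where $b_i$ is the indicator of $\{a:a_i=\sigma_i\}$, and let $Z(a)=|\{i:a_i=\sigma_i\}|$. Then $\SW(a)\le(1+2\varepsilon)n+2Z(a)$, while the location $\sigma$ has welfare at least $n+2n/(1+\varepsilon)$. Every one-agent rule has $\E[Z]\le1+(n-1)/n\le2$. By Lemma~\ref{lem:finite}, for some $V$ the mechanism has $\E[Z]\le4+\varepsilon n$, and thus expected welfare at most $(1+4\varepsilon)n+8$. Let $\varepsilon\to0$ and $n\to\infty$.
\end{proof}

\section{Open Problems}
Two questions about randomized mechanisms on the line remain. For non-optional preferences, the optimal ratio lies between $3/2$ and $5/3$. For general preferences, we do not know whether strategyproofness in expectation permits a ratio below $2$, since the proof of Theorem~\ref{thm:expectation} needs a third direction. A positive answer would separate the two notions of strategyproofness on the line, although they give the same ratio in the plane and in every tree that branches. It would also be interesting to know which constraints admit better ratios than the worst case. In particular, with a common multiset of candidate locations on the line and any number of facilities, the optimal deterministic ratio lies between $3$ and $5$. Finally, our mechanisms optimize over $\Y$, and it is natural to ask for which constraints their guarantees can be attained in polynomial time.

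\end{document}
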